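# When Do Pairwise Marginals Determine a Joint Probability? A Fisher Information Dichotomy and the Critical Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ibrahim and Fu proposed to recover a rank-$F$ joint probability mass function (PMF) of $N$ variables from its pairwise marginals by coupled nonnegative matrix factorization (CNMF). Their exact guarantee requires zeros in the conditional PMFs. Their approximate guarantee requires $N$ exponential in $F$ and bounds only the error of the factors. This work determines when the whole joint PMF is recoverable in total variation, for conditional PMFs drawn independently from a prior. For every prior and every fixed $F\ge3$, recovery is possible as $N\to\infty$ if and only if the prior has infinite Fisher information. For symmetric Dirichlet priors and growing rank, we find the optimal error up to constant factors. It tends to zero below an explicit critical rank and to one above it. For the uniform prior, the critical rank is $\sqrt{N/\log N}$. For this prior, every solution of CNMF is rate-optimal, and a polynomial-time algorithm attains the same rate from incomplete samples throughout the recoverable range.

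## 1 Introduction

A joint PMF of $N$ variables has exponentially many entries, but a naive Bayes model with $F$ hidden states has only $O(NF)$ parameters. Kargas, Sidiropoulos and Fu [1] showed that such a model can be identified from its three-variable marginals. Ibrahim and Fu [2] asked whether pairs suffice. The question matters for incomplete data: if each variable is observed with probability $p$, a pair is seen with probability $p^2$ and a triple with probability $p^3$.

The answer in [2] consists of sufficient conditions. Exact recovery holds for *sufficiently scattered* factors, a condition that no strictly positive model satisfies. For random factors, a Gram–Schmidt-like algorithm reaches factor error proportional to $\varepsilon$ when $N$ is of order $\varepsilon^{-2(F-1)}$. Factor errors accumulate over the $N$ variables, so this bound does not show that the joint PMF is recovered. Nor does it say when recovery is impossible.

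**Contributions.** We answer the question for random factors over a fixed alphabet.

- **A dichotomy for all priors.** At fixed rank, pairwise marginals asymptotically determine the joint PMF exactly when the prior has infinite Fisher information (Theorem 1). No zeros or small entries are needed.
- **The critical rank.** For every symmetric Dirichlet prior, we give matching upper and lower bounds on the error as a function of $N$ and $F$ (Theorem 2). The lower bounds apply to all estimators.
- **Optimal algorithms.** For Dirichlet parameter $\alpha<2$, every CNMF solution is rate-optimal, although the solution is not unique (Theorem 3). For $1\le\alpha\le2$, a polynomial-time algorithm reaches the critical rank (Theorem 4).

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, $e_f$ is a coordinate vector, $\mathbf 1$ is the all-one vector, and $\mathrm{Id}$ is the identity matrix. The vector $w_{-f}$ is $w$ without its $f$th entry. $\Delta$ is the probability simplex in $\mathbb R^I$, where $I\ge2$ is fixed, and $\mathrm{TV}$ is total variation distance. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $I$ and the prior. In Theorem 1 they may also depend on $F$. Throughout, $F\ge3$ and $N$ is sufficiently large.

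## 2 Background

### 2.1 Low-Rank Joint PMFs and Coupled NMF

A *stack* is a vector $a=(a_1,\dots,a_N)\in\Delta^N$, and $P_a$ is the product PMF with these factors. Let $A_n\in\mathbb R^{I\times F}$ hold the conditional PMFs of the $n$th variable, and let $A=[A_1^\top,\dots,A_N^\top]^\top$. With positive weights $\lambda$ and $\Lambda=\mathrm{Diag}(\lambda)$, the joint PMF and its pairwise marginals are
$$P_{A,\lambda}=\sum_{f=1}^F\lambda_fP_{Ae_f},\qquad X_{jk}=A_j\Lambda A_k^\top\quad(j\ne k).$$
The CNMF problem of [2] is to find $F$ stacks $\hat Ae_f$ and a probability vector $\hat\lambda$ such that
$$\hat A_j\,\mathrm{Diag}(\hat\lambda)\,\hat A_k^\top=X_{jk}\quad\text{for all }j\ne k.\tag{1}$$

### 2.2 Related Work

The guarantee in [2] rests on uniqueness of NMF [3]. Vandermeulen [4] recently identified mixtures of products from pairwise marginals under irreducibility or singularity assumptions, which on finite alphabets again require zeros. That work leaves open the recovery of the mixture itself when its components are not identified. The guarantees in [5], [6] use higher-order statistics.

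Pairwise marginals reveal the factors up to a rotation, which connects our problem to independent component analysis (ICA) [7]. Fixing a rotation through nonnegativity appears in [8], and fixing it through the distribution of random factors appears in [9]. Related problems are efficient ICA [10], high-dimensional ICA [11] and simplex learning [12]. These works estimate parameters, and the root-$N$ accuracy of regular ICA turns out to be insufficient for the joint PMF.

The role of Fisher information recalls Shepp's theorem on translates of product measures [13]. Faster rates at a boundary of exponent $\alpha\le2$ are classical in finite-dimensional estimation [14].

## 3 Proposed Approach

We measure the error on the joint PMF directly, under the following model.

**Assumption 1.** The $NF$ columns $A_n(:,f)$ are independent with a common law $\nu$ on $\Delta$, and $\nu$ is not a point mass.

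**Assumption 2.** In addition, $\nu$ is the Dirichlet law with density proportional to $\prod_i x_i^{\alpha-1}$, where $\alpha>0$.

The analysis in [2] instead draws the rows of $A_n$ and rescales them. When $F>I$, almost surely no choice of $I$ scale factors normalizes all $F$ columns. We therefore draw columns, as the experiments in [2] do.

Define
$$\mathcal R(N,F)=\inf_{\hat P}\ \sup_{\lambda}\ \mathbb E\,\mathrm{TV}(\hat P,P_{A,\lambda}).$$
The estimator $\hat P$ may be any PMF computed from the exact pairwise marginals. It may be randomized and may use $\nu$ and $F$.

### 3.1 Challenges

Let $\lambda$ be uniform, and let
$$\mathcal K=\{K\in\mathbb R^{F\times F}:K^\top=-K,\ K\mathbf 1=0\}.$$
This space has dimension $(F-1)(F-2)/2$. If $A$ is strictly positive, then $Ae^{K}$ solves (1) for every small $K\in\mathcal K$. Exact identifiability therefore fails.

Moreover, a rotation through an angle of order $N^{-1/2}$ already changes the joint PMF by a constant in total variation. Recovery requires locating the rotation *faster* than the parametric rate.

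### 3.2 Preliminaries

Split the variables into three nearly equal groups, with corresponding submatrices $A_{(1)},A_{(2)},A_{(3)}$ of $A$. Put $G=A\Lambda A^\top$, with blocks $G_{ab}=A_{(a)}\Lambda A_{(b)}^\top$.

**Fact 1.** *Suppose each $A_{(a)}$ has full column rank. Then the pairwise marginals determine $G$, and hence $\mathrm{range}(A)$. Every solution of (1) satisfies*
$$\hat A=AW,\qquad \mathbf 1^\top W=\mathbf 1^\top,\qquad W\mathrm{Diag}(\hat\lambda)W^\top=\Lambda .$$

*Proof.* The off-diagonal blocks are observed, and for distinct $a,b,c$,
$$G_{aa}=G_{ab}G_{cb}^{\dagger}G_{ca}.\tag{2}$$
The observed blocks have rank $F$, so any solution has $\hat\lambda>0$ and three submatrices of full column rank. Applying (2) to it gives $\hat A\,\mathrm{Diag}(\hat\lambda)\hat A^\top=G$. Thus $\hat A=AW$, and the other identities follow. ∎

We also use three elementary bounds. Multiplicativity of the Hellinger affinity gives, for stacks $a,b$,
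$$\mathrm{TV}(P_a,P_b)\le\|\sqrt a-\sqrt b\|,\qquad 1-\mathrm{TV}(P_a,P_b)\le e^{-\|\sqrt a-\sqrt b\|^2/2}\le e^{-\|a-b\|^2/8}.\tag{3}$$
For uniform $\lambda$, the identity $1-\mathrm{TV}(P,Q)=\sum\min(P,Q)$ gives
$$1-\mathrm{TV}(P_{A,\lambda},P_{A',\lambda})\le\Theta(A,A'):=\frac1F\sum_{f,g}\big(1-\mathrm{TV}(P_{Ae_f},P_{A'e_g})\big).\tag{4}$$
Finally, let $\hat A$ have stacks $\hat a_f$ as columns, and let $\hat m$ estimate the one-variable marginals $A\lambda$. If $\hat\lambda$ minimizes $\|\hat A\hat\lambda-\hat m\|$ over probability vectors, then
$$\mathrm{TV}(P_{\hat A,\hat\lambda},P_{A,\lambda})\le\max_f\mathrm{TV}(P_{\hat a_f},P_{Ae_f})+\frac{\sqrt F}{\sigma_{\min}(A)}\Big(\max_f\|\hat a_f-Ae_f\|+\|\hat m-A\lambda\|\Big).\tag{5}$$
Indeed, $\|A(\hat\lambda-\lambda)\|$ is at most twice the last bracket.

### 3.3 Recoverability Analysis

Let $X\sim\nu$, let $V$ be the affine hull of its support, and let $V_0$ be the parallel linear space. In Huber's variational form [15], the *Fisher information* of $\nu$ is
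$$\mathcal I(\nu)=\sup\big\{\|\mathbb E\nabla\psi(X)\|^2:\ \psi\in C^\infty(V),\ \mathrm{Var}\,\psi(X)\le1\big\}.$$
For a regular density, this is the top eigenvalue of the Fisher matrix for location. It is infinite for discrete laws and for densities with a jump.

**Theorem 1 (Dichotomy).** *Under Assumption 1, fix $F\ge3$ and let $N\to\infty$.*

*(i) If $\mathcal I(\nu)=\infty$, then $\mathcal R(N,F)\to0$.*

*(ii) If $\mathcal I(\nu)<\infty$, then $\liminf\mathcal R(N,F)>0$.*

Appendix A gives the proof.

**Remark 1.** Consider binary variables whose conditional probabilities are uniform on $[0.2,0.8]$. Nonnegativity is then inactive, and (1) has solutions far from the truth. Yet Theorem 1 shows that the joint PMF is recoverable. For a $\mathrm{Beta}(3,3)$ prior, entries come arbitrarily close to $0$ and $1$, and yet no method recovers it.

We next let the rank grow. Define the *critical rank* by

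| $\alpha$ | $0<\alpha<1$ | $\alpha=1$ | $1<\alpha<2$ | $\alpha=2$ | $\alpha>2$ |
|---|---|---|---|---|---|
| $F_*$ | $N^{1/(1+\alpha)}$ | $\sqrt{N/\log N}$ | $N^{1-\alpha/2}$ | $\log N$ | $1$ |

**Theorem 2 (Critical rank).** *Under Assumption 2, for $3\le F\le e^{cN}$,*
$$\mathcal R(N,F)\asymp\min\Big\{1,\ (F/F_*)^{1/\min(\alpha,2)}\Big\}.$$
*Moreover, $\mathcal R(N,F)\to1$ if $N\to\infty$ and $F/F_*\to\infty$ in this range.*

Appendix B gives the proof. For the uniform prior, the optimal error is of order $\min\{1,F\sqrt{\log N/N}\}$. The lower bounds in both theorems hold even when $\lambda$ is known to be uniform.

## 4 Algorithms and Performance Analyses

### 4.1 Performance Analysis of CNMF

**Theorem 3.** *Under Assumption 2 with $\alpha<2$, let $k\ge F$. With probability at least $1-2e^{-k}$, for every $\lambda>0$, every solution of (1) satisfies*
$$\mathrm{TV}(P_{\hat A,\hat\lambda},P_{A,\lambda})\le C(k/F_*)^{1/\alpha}.$$

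**Remark 2.** The proof, in Appendix C, plays two constraints against each other. Nonnegativity forces each column of $W$ in Fact 1 to have norm at most about one, with near equality only close to a signed coordinate vector. The marginals force the weighted average of the squared norms to equal one exactly.

### 4.2 A Polynomial-Time Algorithm

Problem (1) is nonconvex. We replace it by a rough ICA step followed by linear programs. Given a pilot $\tilde a$, a symbol $i$ and $h>0$, we also use the convex barrier
$$\Phi(a)=\sum_n\Big[-\log(a_n(i)+h)+\beta\,(\tilde a_n(i)-\mathbb EX_i)\,a_n(i)\Big],\qquad \beta=\frac{\mathrm{Cov}\big(X_i,(X_i+h)^{-1}\big)}{\mathrm{Var}\,X_i}.\tag{6}$$

**Algorithm 1.**

1. Estimate the pairwise marginals by sample averaging. Complete $G$ by (2), using rank-$F$ truncated pseudo-inverses. Let $B$, with blocks $B_n$, hold its top $F$ left singular vectors.
2. Put $v_n^\top=I\,B_n(1,:)-\mathbf 1^\top B_n$. Multiply $B$ on the right so that $N^{-1}\sum_n v_nv_n^\top=\mathrm{Id}$.
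3. Form the cumulant matrix $\hat T$ in (11), and extract unit vectors $u_1,\dots,u_F$ by Lemma 6.
4. For each $f$, maximize $|\langle u_f,z\rangle|$ subject to $Bz\in\Delta^N$. This takes two linear programs. Set $\hat a_f=Bz$.
5. If $\alpha=2$, replace $\hat a_f$ by the minimizer of (6) over $\mathrm{range}(B)\cap\Delta^N$, with $\tilde a=\hat a_f$, $i=1$ and $h=N^{-1/8}$.
6. Project the blocks of each $\hat a_f$ onto $\Delta$, and fit $\hat\lambda$ as in (5).

With estimated marginals, the constraints are relaxed slightly, as specified in Appendix D.

**Theorem 4.** *Under Assumption 2 with $\alpha\le2$, let $N\ge CF^2\log N$ and $k\ge F$. Suppose we are given the exact marginals, or $S\ge p^{-2}(N/\lambda_{\min})^{C}$ independent samples whose entries are observed independently with probability $p$. Then Algorithm 1 runs in polynomial time and, with probability at least $1-3e^{-k}-1/N$,*
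$$\mathrm{TV}(P_{\hat A,\hat\lambda},P_{A,\lambda})\le C(k/F_*)^{1/\alpha}.$$

Appendix D gives the proof. For $1\le\alpha\le2$, the condition on $N$ holds whenever $F\le cF_*$, so the entire recoverable range is covered.

### 4.3 More Discussions: The Cost of Missing Data

The probability that some sample reveals three entries is at most $S(Np)^3/6$. When none does, the data can be simulated from the pairwise marginals. Hence every estimator that uses the raw samples, including maximum likelihood, has worst-case expected error at least
$$\mathcal R(N,F)-S(Np)^3/6.$$
In the setting of Theorem 4, this locates a change in sample complexity as $p\to0$. Error $C\mathcal R$ is attainable with a sample size proportional to $p^{-2}$. Expected error $\mathcal R/2$ requires one proportional to at least $p^{-3}$.

## 5 Conclusion

For random factors of fixed rank, the Fisher information of the prior decides whether pairwise marginals recover the joint PMF. For Dirichlet priors, the boundary exponent determines the critical rank and the optimal error.

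Some questions remain. We have not tracked the dependence on $I$ or optimized the polynomial in Theorem 4. For $\alpha<1$, we do not know whether ranks between $\sqrt{N/\log N}$ and $F_*$ can be reached in polynomial time.

## Appendix A: Proof of Theorem 1

Let $\bar x=\mathbb EX$ and $\Sigma=\mathrm{Cov}\,X$, which is positive definite on $V_0$. We have $\mathbb EA_n^\top A_n\succeq(\mathrm{tr}\,\Sigma)\,\mathrm{Id}$. By the law of large numbers, with probability tending to one, Fact 1 applies and $\sigma_{\min}(A)\ge c\sqrt N$.

### A.1 Finite Information

By the Riesz representation theorem, there is a centered $s\in L^2(\nu;V_0)$ with $\mathbb E\nabla\psi(X)=\mathbb E[\psi(X)s(X)]$ for all smooth $\psi$.

Take $\lambda$ uniform and fix a nonzero $K\in\mathcal K$. For a smooth $g:V^{NF}\to[-1,1]$, put $g_\theta(A)=g(Ae^{\theta K})$. Its derivative in $\theta$ equals its directional derivative along $AK$. The vector $A_nKe_f$ lies in $V_0$ because $\mathbf 1^\top K=0$. It does not depend on $A_ne_f$ because $K_{ff}=0$. Integrating by parts in each column gives
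$$\frac{d}{d\theta}\mathbb Eg_\theta(A)=\mathbb E\Big[g_\theta(A)\sum_n\sum_f\langle s(A_ne_f),A_nKe_f\rangle\Big].$$
The inner sums are i.i.d. in $n$, centered and square integrable. The derivative is therefore at most $C\sqrt N$ in absolute value. For $\theta=c/\sqrt N$, the laws of $A$ and $A'=Ae^{\theta K}$ are thus within $0.1$ in total variation.

Whenever $A'\ge0$, the two models have the same pairwise marginals. With probability tending to one, $\|Ae_f-A'e_g\|^2\ge cN$ for all $f\ne g$, and $\|Ae_f-A'e_f\|\ge c$ for some $f$. By (3) and (4), the joint PMFs are then at distance at least $2c_1$, for a constant $c_1>0$.

Fix an estimator, conditioning on its randomness. Let $\mathcal G$ be the set of valid factors on which its error is below $c_1$. Then $\Pr(A\in\mathcal G,\ A'\in\mathcal G)\to0$, so $2\Pr(A\in\mathcal G)-0.1\le1+o(1)$. Its expected error is at least $0.4c_1$ for large $N$.

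### A.2 Infinite Information

Delete all symbols $i$ with $X_i=0$ almost surely. We estimate the columns of $A$ from $\mathrm{range}(A)$ alone and then apply (5). The resulting bounds are uniform in $\lambda$.

**A pilot estimate.** Choose $i$ with $X_i$ nondegenerate. For a basis $B=AM$ of the range, the rows
$$B_n(i,:)-\bar x_i\mathbf 1^\top B_n=(A_n(i,:)-\bar x_i\mathbf 1^\top)M$$
are i.i.d. samples of an ICA model. The sources are bounded and nondegenerate, so they have a nonzero standardized cumulant $\kappa_r$ of some order $r\ge3$.

After whitening, the empirical cumulant tensor is $\kappa_r\sum_f o_f^{\otimes r}+O_P(N^{-1/2})$, where the $o_f$ are orthonormal. The map $(o_f)\mapsto\sum_fo_f^{\otimes r}$ is an immersion of the compact orthogonal group, and it determines the $o_f$ up to sign and order. The nearest tensor of this form therefore gives them within $O_P(N^{-1/2})$.

Rescale the corresponding vectors of $\mathrm{range}(A)$ to have block sums one. After relabeling, we obtain
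$$\tilde A=A(\mathrm{Id}+U),\qquad \mathbf 1^\top U=0,\qquad U=O_P(N^{-1/2}).$$

**Case 1: $\mathbb EX_i^{-1}<\infty$ for all $i$.** We make a one-step correction, in the spirit of [10]. Fix a smooth $\psi$ with $\mathbb E\psi=0$, $\mathbb E\psi^2\le1$ and $b=\mathbb E\nabla\psi\ne0$. Put
$$\hat U_{gf}=\frac1{N\,b^\top\Sigma b}\sum_n\psi(\tilde A_ne_f)\,\langle b,\tilde A_ne_g-\bar x\rangle\quad(g\ne f),\qquad \hat U_{ff}=-\sum_{g\ne f}\hat U_{gf}.$$
We have $\tilde A_ne_f=A_ne_f+\sum_lU_{lf}(A_ne_l-\bar x)$. Taylor expansion, independence of the columns and the law of large numbers give, for $g\ne f$,
$$b^\top\Sigma b\,(\hat U_{gf}-U_{gf})=\xi_{gf}+U_{fg}\,\mathbb E[\psi(X)\langle b,X-\bar x\rangle]+o_P(N^{-1/2}).$$
Here $\xi_{gf}=N^{-1}\sum_n\psi(A_ne_f)\langle b,A_ne_g-\bar x\rangle$ is centered, with variance at most $C\|b\|^2/N$. The displayed expectation is at most $C\|b\|$ in absolute value, and $b^\top\Sigma b\ge c\|b\|^2$. Thus
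$$\sqrt N(\hat U-U)=O_P(1)/\|b\|+o_P(1),$$
where the $O_P(1)$ term is uniform in $\psi$.

Since $\mathcal I(\nu)=\infty$, we can let $\psi$ vary slowly with $N$ so that $\|b\|\to\infty$. All entries of $\tilde A(\mathrm{Id}-\hat U)-A$ are then uniformly $o_P(N^{-1/2})$. This remains true after projecting each block onto $\Delta$. By (3),
$$\mathrm{TV}(P_{\hat a_f},P_{Ae_f})^2\le o_P(1/N)\sum_{n,i}A_n(i,f)^{-1}=o_P(1).$$

**Case 2: $\mathbb EX_i^{-1}=\infty$ for some $i$.** Put $J_r(h)=\max_i\mathbb E(X_i+h)^{-r}$. Then $J_2\ge J_1^2$, and $J_1\to\infty$ as $h\downarrow0$. The continuous positive function $h^2\sqrt{J_1J_2}$ is at most $\sqrt h$. We can therefore choose $h=h_N\to0$ with $Nh^2\sqrt{J_1J_2}=1$. This gives
$$Nh^2J_1\to0,\qquad Nh^2J_2\to\infty.$$

Let $i$ attain $J_2$; for large $N$, $X_i$ is nondegenerate. Let $\hat a_f=Aw$ minimize (6) over $\mathrm{range}(A)\cap\Delta^N$, with pilot $\tilde Ae_f$. We apply Lemma 5.

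Since $|\beta|\le C\sqrt{J_2}$, Chebyshev's inequality and the pilot bound give $g_0=O_P(\sqrt{NJ_2})$. For a unit vector $u\perp\mathbf 1$ we have $\|u_{-f}\|^2\ge1/F$. The quadratic form in Lemma 5 therefore has mean at least $cNJ_2$. Its matrix entries have variance at most $NJ_2/h^2=o((NJ_2)^2)$. We may thus take $\kappa=cNJ_2$, and
$$\|w-e_f\|=O_P\big((NJ_2)^{-1/2}\big)=o_P(h).$$
If $|a-b|\le h$ and $a,b\ge0$, then $(\sqrt a-\sqrt b)^2\le2h^2/(a+h)$. Hence (3) gives $\mathrm{TV}(P_{\hat a_f},P_{Ae_f})^2=O_P(Nh^2J_1)=o_P(1)$.

In both cases the last term of (5) is $o_P(1)$. Total variation is bounded, so the expected error tends to zero. ∎

## Appendix B: Proof of Theorem 2

Appendices B–D use the quantities $y_n,k_*,t_k,L_k,L$ and the events $\mathcal E_k$ defined in Appendix E.

The upper bound is trivial for $F>F_*$. Otherwise it follows by integrating the tail bound of Theorem 3 when $\alpha<2$, and of Theorem 4 when $\alpha=2$.

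For the lower bound, take $\lambda$ uniform. Put $\rho=(F/F_*)^{1/\min(\alpha,2)}$ and $F_1=\lceil F_*\log N\rceil$. Assume first that $F\le2F_1$. Set $k=\max(F,k_*)$ and
$$\delta=(F/N)^{1/\alpha}\ \ (\alpha<2),\qquad \delta=\sqrt{F/(N\log N)}\ \ (\alpha=2),\qquad \delta=\sqrt{F/N}\ \ (\alpha>2).$$
Then $\delta\to0$, $\delta\le t_k$ and $N\omega(\delta)\le CF$, with $\omega$ as in Lemma 4. Also $L_k\delta\asymp\rho$, except when $\alpha<1$ and $F>k_*$, where $L_k\delta\asymp\rho^{(1+\alpha)/2}$. In all cases,
$$L_k\delta\ge c\min(\rho,\sqrt\rho).\tag{7}$$

**Step 1: Reveal a rotated copy of $A$.** Let $\Gamma$ be a standard Gaussian element of $\mathcal K$, for the Frobenius inner product, independent of $A$. Condition it on $\|\Gamma\|\le C_0\sqrt F$, where $C_0$ makes this event have probability at least $1/2$. Put
$$K=\delta\Gamma/(C_0\sqrt F),\qquad R=e^K,\qquad Y=AR^\top.$$
Since $YY^\top=AA^\top$, every estimator is a function of $Y$.

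Let $\mathcal H=\{y\in\mathbb R^I:\mathbf 1^\top y=1\}$. Given $K$, the map $A_n\mapsto A_nR^\top$ is an isometry of $\mathcal H^F$, so it preserves differential entropy. Each $R^\top e_f$ satisfies the hypotheses of Lemma 4. Using a reference measure to bound mutual information, as in [16], we get
$$\mathrm{MI}(K;Y)\le\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Y\mid K)\,\|\,\tilde\pi^{\otimes NF}\big)\le CNF\omega(\delta)\le CF^2.\tag{8}$$

**Step 2: Most columns remain uncertain.** Draw $K'$ from the law of $K$ given $Y$, conditionally independently of $K$. Put $A'=Ye^{K'}$. Then $A$ and $A'$ are conditionally i.i.d. given $Y$.

For $\epsilon,\theta\in(0,1)$, let $\mathcal B$ be the event that $\|(K-K')e_f\|\le2\theta\delta$ for at least $\epsilon F$ indices $f$. We first bound its probability when $K$ and $K'$ are independent.

Let $D=\dim\mathcal K\ge F^2/9$, and fix a set $J$ of $m\ge\epsilon F$ indices. The quadratic form $\sum_{f\in J}\|Ke_f\|^2$ on $\mathcal K$ has eigenvalues in $[0,1]$. By symmetry, its trace is $mD/F$. Hence some $d\ge\epsilon D/2$ of its eigenvalues are at least $m/(2F)$.

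If $J$ witnesses $\mathcal B$, the projection of $\Gamma$ onto these eigenvectors lies in a ball of squared radius $8C_0^2\theta^2F^2$, whose center is determined by $K'$. A ball of radius $r$ in $\mathbb R^d$ has Gaussian measure at most $(er^2/d)^{d/2}$. Summing over $J$, the probability under independence is at most
$$2^{F+1}(C\theta^2/\epsilon)^{\epsilon D/4}\le e^{-F^2/\epsilon}$$
for a sufficiently small $\theta=\theta(\epsilon)$.

Under the actual coupling, $\mathrm{MI}(K;K')\le\mathrm{MI}(K;Y)$. Data processing and (8) give
$$\Pr(\mathcal B)\le\frac{CF^2+\log2}{F^2/\epsilon}\le C\epsilon.$$

**Step 3: Pass to the joint PMF.** Write $A'e_f=A(e_f+u_f)$, where $u_f=R^\top(e^{K'}-R)e_f\perp\mathbf 1$. Then
$$\|(K-K')e_f\|-\delta^2\le\|u_f\|\le2\delta.$$
Outside $\mathcal B$, for large $N$, at least $(1-\epsilon)F$ columns have $\|u_f\|\ge\theta\delta$. On $\mathcal E_k$, Lemma 3(ii) applies to these columns. On the same event, each off-diagonal term of (4) is at most $e^{-cN}$, by (3) and Lemma 2(d). Therefore
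$$1-\mathbb E\Theta\ge(1-C\epsilon)\max\Big\{c\min(1,\theta L_k\delta),\ 1-e^{-c(\theta L_k\delta)^2}\Big\}-3ke^{-ck}.\tag{9}$$
The last term is smaller than any fixed power of $1/N$.

Write $P=P_{A,\lambda}$ and $P'=P_{A',\lambda}$. They are conditionally i.i.d., so every estimator satisfies
$$\mathbb E\,\mathrm{TV}(\hat P,P)\ge\tfrac12\mathbb E\,\mathrm{TV}(P,P')\ge\tfrac12(1-\mathbb E\Theta).$$
With a fixed small $\epsilon$, (7) and (9) give $\mathcal R\ge c\min(1,\rho)$.

Next, Cauchy–Schwarz conditionally on $Y$ and the bound $\langle\sqrt P,\sqrt{P'}\rangle^2\le2(1-\mathrm{TV}(P,P'))$ give
$$1-\mathbb E\,\mathrm{TV}(\hat P,P)\le\mathbb E\langle\sqrt{\hat P},\sqrt P\rangle\le\big(\mathbb E\langle\sqrt P,\sqrt{P'}\rangle\big)^{1/2}\le(2\mathbb E\Theta)^{1/4}.$$
If $\rho\to\infty$, then (9) gives $\limsup\mathbb E\Theta\le C\epsilon$ for every $\epsilon$. Thus $\mathcal R\to1$.

**Step 4: Larger ranks.** If $F>2F_1$, split the columns into groups of sizes between $F_1$ and $2F_1$. Apply the construction independently to each group. The rotated groups still determine $AA^\top$.

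Then $\Theta$ is a weighted average of the within-group values, plus cross terms. The within-group expectations tend to zero uniformly. Columns of different groups are independent, so by (3) the cross terms have total expectation at most $Fe^{-c'N}$. This vanishes for $F\le e^{c'N/2}$, and again $\mathcal R\to1$. ∎

## Appendix C: Proof of Theorem 3

We may assume $k\le F_*$, so that $k\le k_*$. Work on $\mathcal E_k\cap\mathcal E_{k_*}$ and put $\tau=It_k$. Let $w_j$ be the columns of $W$ in Fact 1. Taking the trace of its last identity, and separately multiplying that identity by $\mathbf 1$, gives
$$\sum_j\hat\lambda_j\|w_j\|^2=1,\qquad\sum_j\hat\lambda_jw_j=\lambda.$$

**Step 1: A norm deficit.** Let $d(w)$ be the distance from $w$ to $\{\pm e_f:f\le F\}$. We claim that
$$1-\|w_j\|^2\ge d(w_j)/8-C\tau.\tag{10}$$
Since $Aw_j\ge0$ and $\mathbf 1^\top w_j=1$, we have $\langle y_n,w_j\rangle\ge-1$ for all $n$. Lemma 2(c) therefore applies.

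Put $w=w_j/(1+3\tau)$. Let $m=|w_f|=\|w\|_\infty$ and $r=\|w_{-f}\|$. Choosing $z$ of norm $0.9$ parallel to $w_{-f}$ gives $m+0.9r\le1$. In particular, $d(w)\le2.2(1-m)$.

- If $m\ge1/4$, then $1-m^2-r^2\ge(1-m)\big(1+m-\frac{1-m}{0.81}\big)\ge0.3(1-m)$.
- If $m<1/4$, then $z=\min(3.6,2/r)\,w_{-f}$ belongs to $\mathcal Z$. Thus $\min(3.6r^2,2r)\le1$, so $r^2\le0.28$ and $1-m^2-r^2\ge0.3$.

In both cases $1-\|w\|^2\ge d(w)/8$. Undoing the rescaling gives (10).

Averaging (10) with weights $\hat\lambda_j$ yields $\sum_j\hat\lambda_jd_j\le Ct_k$, where $d_j=d(w_j)$.

**Step 2: Assemble the joint PMF.** Let $\pm e_{\pi(j)}$ be a signed coordinate vector nearest to $w_j$. We have
$$\mathrm{TV}(P_{Aw_j},P_{Ae_{\pi(j)}})\le CLd_j,\qquad\|w_j-e_{\pi(j)}\|_1\le2\sqrt F\,d_j.$$
For a positive sign, the first bound is Lemma 3(i) and the second is Cauchy–Schwarz. For a negative sign, $2=\mathbf 1^\top(w_j+e_{\pi(j)})\le\sqrt F\,d_j$. Both bounds then follow, using $\sqrt F\le CL$.

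Put $\lambda'=\sum_j\hat\lambda_je_{\pi(j)}$, so that $\lambda-\lambda'=\sum_j\hat\lambda_j(w_j-e_{\pi(j)})$. Comparing both mixtures with $P_{A,\lambda'}$ gives
$$\mathrm{TV}(P_{\hat A,\hat\lambda},P_{A,\lambda})\le CL\sum_j\hat\lambda_jd_j\le CLt_k\le C(k/F_*)^{1/\alpha}.\qquad∎$$

## Appendix D: Proof of Theorem 4

Again assume $k\le F_*$, work on $\mathcal E_k\cap\mathcal E_{k_*}$, and put $\tau=It_k$. Then $\tau\sqrt F=o(1)$. We first treat exact marginals.

**Step 1: Rough directions.** After whitening, $B=AM$ and $v_n=M^\top y_n$. By Lemma 2(d), $\sigma M=(\mathrm{Id}+E)O$, with $O$ orthogonal and $\|E\|=o(1)$. Put $o_f=O^\top e_f$ and $T=\sum_f(o_f\otimes o_f)(o_f\otimes o_f)^\top$.

For $I\ge3$, the entries of $y_n$ have skewness $\kappa_3\ne0$. For $I=2$, they have excess kurtosis $\kappa_4=-6/(2\alpha+3)$. Let $\Pi$ swap the two tensor factors, let $\widehat{\mathrm{Cov}}$ denote empirical covariance, and let $T_3=N^{-1}\sum_n(v_n\otimes v_n)v_n^\top$. Define
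$$\hat T=\kappa_3^{-2}\,T_3T_3^\top\quad(I\ge3),\qquad \hat T=\kappa_4^{-1}\big(\widehat{\mathrm{Cov}}(v_n\otimes v_n)-\mathrm{Id}-\Pi\big)\quad(I=2).\tag{11}$$

For $\bar v=O^\top y/\sigma$, with $O$ fixed, the population version of (11) equals $T$. Put $\zeta=\bar v\otimes\bar v-\mathrm{vec}(\mathrm{Id})$. We have $\|\bar v\|^2\le CF$ and $\|\mathrm{Cov}\,\zeta\|\le C$. Hence (S3) applies to $(\bar v\otimes\bar v)\bar v^\top$, $\zeta$ and $\zeta\zeta^\top$, with $v=CF^2$. The resulting error norms are at most $C\sqrt{F^2\log N/N}$ and do not depend on $O$.

Replacing $\bar v_n$ by $v_n$ multiplies $T_3$ and $\widehat{\mathrm{Cov}}$, whose norms are bounded, by matrices within $o(1)$ of the identity. Thus $\|\hat T-T\|\le\epsilon_0$. Lemma 6 gives $\min_\pm\|u_f\pm o_f\|\le0.05$ after relabeling.

**Step 2: The linear programs.** In the coordinates $w=Mz$, the objective is proportional to $|\langle g,w\rangle|$, where $g=\pm(\sigma M)^{-\top}u_f$ and $\|g-e_f\|\le0.1$.

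By Lemma 2(c), every feasible $w$, and also its negative, satisfies
$$q:=1-w_f+3\tau\ge0.9\|w_{-f}\|.$$
It follows that $\|w-e_f\|\le2.2q+3\tau$ and
$$\langle g,w\rangle-g_f\le-0.9q+3.3\tau+q/9\le-0.3\|w-e_f\|+5\tau.$$
The vector $e_f$ is feasible, so an optimizer lies within $17\tau$ of $e_f$ or of $-e_f$. The second alternative is impossible, because $\|w+e_f\|\ge2/\sqrt F$. Hence $\|w-e_f\|\le Ct_k$.

For $\alpha<2$, Lemma 3(i), Lemma 2(a,d) and (5) now bound the error by $CLt_k\le C(k/F_*)^{1/\alpha}$.

**Step 3: The case $\alpha=2$.** Here $k\le\log N$, $|\beta|\le C$ and $\mathbb E\chi(X_1)^2\le C\log N$, with $\chi$ as in Lemma 5.

For a fixed unit vector $u$, the terms of the first sum in that lemma have variance at most $C\log N$ and size at most $C\sqrt F/h$. Apply Bernstein's inequality on a $1/2$-net of at most $5^F$ points. With probability at least $1-e^{-k}$, this sum is at most $C\sqrt{kN\log N}$ for all $u$ and $f$. The second sum is at most $CNt_k\le C\sqrt{kN}$, by Lemma 2(a) and Step 2.

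By Lemma 2(b), the quadratic form is at least
$$c\sum_{h\le s\le\mu/2}s^{-2}\cdot Ns^2\ge cN\log N,$$
where $s$ runs over the levels. Lemma 5 gives $\|w-e_f\|\le C\sqrt{k/(N\log N)}$. Since $L\asymp\sqrt N$, Lemma 3(i) and (5) bound the error by $C\sqrt{k/\log N}$.

**Step 4: Finite samples.** Fix a large constant $b$. Chernoff's and Hoeffding's inequalities make all marginal errors at most $(\lambda_{\min}/N)^{C'}$ with probability $1-N^{-2}$. Here $C'$ can be made as large as needed by increasing the exponent in $S$.

The nonzero singular values of $G$ and of the $G_{ab}$ lie in $[\lambda_{\min},N]$. Perturbations of their rank-$F$ pseudo-inverses and singular subspaces are therefore amplified by at most a polynomial in $N/\lambda_{\min}$ [17]. The whitening matrix and its inverse have polynomially bounded norms as well. Thus the computed basis is $B=(A+E')M$, with $\|E'\|\le N^{-b}$ and $M$ as in Step 1.

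In lines 4 and 5, relax each linear constraint by $N^{-b/2}$ and add $\|z\|_\infty\le2\sigma$. Then $w=e_f$ remains feasible. For any feasible $w$, changing $w_f$ by $O(N^{-b/2})$ restores $\mathbf 1^\top w=1$. The corrected vector satisfies $\langle y_n,w\rangle\ge-1-\tau$ and $\langle x_n,w\rangle\ge-h/2$.

The matrix $\hat T$, the objective values and the output stacks differ from their exact counterparts by $N^{-b/2+O(1)}$. Lemmas 2(c), 3(i), 5 and 6 and inequality (5) allow these errors. Solving the convex programs to the same accuracy takes polynomial time. ∎

## Appendix E: Lemmata

We use three standard results [18], [19].

- **(S1)** For $m$ i.i.d. points in $\mathbb R^d$, with probability $1-e^{-r}$, the empirical frequency of every halfspace is within $C\sqrt{(d+r)/m}$ of its probability.
- **(S2)** If $H\in\mathbb R^{m\times d}$ has i.i.d. centered bounded entries of variance $\sigma^2$, then $\|H^\top H-m\sigma^2\mathrm{Id}\|\le C(\sqrt{m(d+r)}+d+r)$ with probability $1-2e^{-r}$.
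- **(S3)** Let $H$ be a random matrix of dimensions at most $N$. Suppose $\|H\|$, $\|\mathbb EHH^\top\|$ and $\|\mathbb EH^\top H\|$ are at most $v\le N/\log N$. Then the average of $N$ copies is within $C\sqrt{v\log N/N}$ of $\mathbb EH$ with probability $1-N^{-3}$. Also, a centered Gaussian $F\times F$ matrix with $\mathbb E\Gamma\Gamma^\top,\mathbb E\Gamma^\top\Gamma\preceq2\,\mathrm{Id}$ has $\mathbb E\|\Gamma\|\le C\sqrt{\log F}$.

Lemmas 1–4 use Assumption 2, under which $\Pr(X_i\le s)\asymp s^\alpha$ for $0<s\le2$. Put
$$\mu=1/I,\qquad x_n=A_n(1,:)^\top,\qquad y_n=Ix_n-\mathbf 1.$$
The entries of $y_n$ are i.i.d. and centered, with support $[-1,I-1]$. Call their variance $\sigma^2$.

For $F\le k\le cN$, let $t_k=(C_1k/N)^{1/\alpha}$, where $C_1$ is a large constant. The *levels* are the numbers $s=2^jt_k<2$ with $j\ge0$. Define
$$L_k^2=N\sum_{\text{levels }s}s^{\alpha-1},\qquad k_*=N^{1/(1+\alpha)},\qquad L=L_{k_*}.$$
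Then $L\asymp k_*$ for $\alpha<1$, $L\asymp\sqrt{N\log N}$ for $\alpha=1$, and $L\asymp\sqrt N$ for $\alpha>1$. In particular, $Lt_k\asymp(k/F_*)^{1/\alpha}$ for $\alpha<2$.

Finally, let $\mathcal Z=\{z\in\mathbb R^{F-1}:\|z\|_\infty\le0.9,\ \|z\|\le2\}$. Bodies of this shape are familiar from random polytopes [20]. Appendix C needs the first constant to be close to one.

**Lemma 1.** *There is a constant $q_0>0$ such that $\Pr(\langle v,(y_n)_{-f}-z\rangle\le0)\ge q_0$ for all $z\in\mathcal Z$ and all $v$.*

*Proof.* Choose bounded densities $r_\pm$, relative to the law of one entry, with means $\pm0.95$. Give coordinate $g$ the density $1+\theta_g(r_{\mathrm{sign}\,z_g}-1)$, where $\theta_g=|z_g|/0.95\le18/19$.

Under the resulting product law $Q$, the coordinates have means $z_g$ and variances at least $\sigma^2/19$. The inner product is then centered, with second moment at least $c\|v\|^2$ and fourth moment at most $C\|v\|^4$. It is therefore nonpositive with $Q$-probability at least $c$.

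The density of $Q$ has second moment at most $e^{C\|z\|^2}\le e^{4C}$. Cauchy–Schwarz transfers the bound to the original law. ∎

**Lemma 2.** *There is an event $\mathcal E_k$ of probability at least $1-e^{-k}$ on which the following hold, for all $f$, all levels $s$ and all $u\perp\mathbf 1$.*

*(a) At most $CNs^\alpha$ pairs $(n,i)$ have $A_n(i,f)\le s$. The sum of $(A_n(i,:)u)^2$ over them is at most $CNs^\alpha\|u\|^2$.*

*(b) If $s\le\mu/2$, at least $cNs^\alpha$ indices $n$ have $x_n(f)\le s$ and $|\langle x_n,u\rangle|\ge\mu\|u\|/2$.*

*(c) Put $\tau=It_k$. Every $w$ with $\min_n\langle y_n,w\rangle\ge-1-\tau$ satisfies $|w_f|+\langle w_{-f},z\rangle\le1+3\tau$ for all $z\in\mathcal Z$.*

*(d) $\|N^{-1}\sum_ny_ny_n^\top-\sigma^2\mathrm{Id}\|\le C\sqrt{k/N}$, and $\sigma_{\min}(A_{(a)})\ge c\sqrt N$ for $a=1,2,3$.*

*Proof.* By Chernoff's bound, each set $\{n:A_n(i,f)\le s\}$ has size $\asymp Ns^\alpha$. Likewise, $T^+=\{n:y_n(f)\ge1-\tau\}$ has size at least $cNt_k^\alpha$. Condition on column $f$; the other columns remain i.i.d. Since $A_n(i,:)u=(A_n(i,:)-\mu\mathbf 1^\top)u$, (S2) gives (a).

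By (S1), within $T^+$ and within each set $\{n:x_n(f)\le s\}$, every halfspace in Lemma 1 contains at least a fraction $q_0/2$ of the vectors $(y_n)_{-f}$. The failure probabilities so far sum to at most $CF\sum_{j\ge0}e^{-cC_1k2^{j\alpha}}\le e^{-k}/2$.

For (b), assume $u_f\ge0$ by changing sign. On the level set, $y_n(f)\le-1/2$. A fraction $q_0/2$ of its indices also have $\langle u_{-f},(y_n)_{-f}\rangle\le-0.9\|u_{-f}\|$. For these, $\langle x_n,u\rangle=\mu\langle y_n,u\rangle\le-\mu\|u\|/2$.

For (c), use the lowest level set if $w_f\ge0$, and $T^+$ otherwise. It contains an $n$ with $\langle w_{-f},(y_n)_{-f}\rangle\le-\langle w_{-f},z\rangle$. Hence
$$(1-\tau)|w_f|+\langle w_{-f},z\rangle\le1+\tau.$$
Taking $z=0$ shows $|w_f|\le2$, and (c) follows.

Part (d) follows from (S2) and the inequality $\|A_nw\|\ge\mu|\langle y_n,w\rangle|$, which holds for all $w$. ∎

**Lemma 3.** *Let $u\perp\mathbf 1$, let $a=Ae_f$, and let $b$ be a stack.*

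*(i) If $F\le k_*$, then on $\mathcal E_{k_*}$,*
$$\mathrm{TV}(P_a,P_b)\le CL\|u\|+C\sqrt N\,\|b-a-Au\|_1.$$

*(ii) If $k\ge\max(F,k_*)$, $b=a+Au$ and $0<d\le\min(\|u\|,t_k)$, then on $\mathcal E_k$,*
$$\mathrm{TV}(P_a,P_b)\ge\max\big\{c\min(1,L_kd),\ 1-e^{-cL_k^2d^2}\big\}.$$

*Proof.* (i) Call an entry *small* if its value in $a$ is at most $t_{k_*}$. Let $E_1=\sum|a-b|$ over the small entries, and $E_2=\sum(a-b)^2/a$ over the others. We show that $\mathrm{TV}\le C(E_1+\sqrt{E_2})$, for which we may assume $E_1\le\mu/2$.

Form $a'$ from $a$ by copying $b$ on the small entries and letting the largest entry of each block absorb the difference. Then $\mathrm{TV}(P_a,P_{a'})\le E_1$. By (3), $\mathrm{TV}(P_{a'},P_b)^2\le C(E_2+E_1^2)$, as required.

If $b=a+Au$, Lemma 2(a) and Cauchy–Schwarz give $E_1\le Ck_*\|u\|\le CL\|u\|$. Summing over the levels gives $E_2\le CL^2\|u\|^2$. The general case follows from the triangle inequality and $t_{k_*}\ge1/N$.

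(ii) Write $t=t_k$. Let $\mathcal G$ contain the indices with $x_n(f)\le\mu/2$ and $|\langle x_n,u\rangle|\ge\mu\|u\|/2$. For $n\in\mathcal G$, put $q_n=t+(1-t)x_n(f)\in[t,1/2]$. Since $\sum_{s\ge x}s^{-1}\le4/(x+t)$, Lemma 2(b) gives
$$\Omega:=\sum_{n\in\mathcal G}\frac1{q_n(1-q_n)}\ge cL_k^2.$$

For each $n\in\mathcal G$, take the indicator that variable $n$ equals the first symbol, and set it to one with probability $t$. Then, with a suitable probability, replace it by a fresh $\mathrm{Bernoulli}(q_n)$ bit. The resulting bits are independent, with means $q_n$ under $P_a$ and $q_n\pm\eta$ under $P_b$, where $\eta=\mu d/4\le q_n$.

Put $\varsigma^2=\eta^2\Omega$. Data processing and (3) give $1-\mathrm{TV}\le e^{-c\varsigma^2}$. It remains to show $\mathrm{TV}\ge c\varsigma$ when $\varsigma\le1$.

The likelihood ratio of the bits is $\ell=\prod_n(1+\xi_n)$. Under $P_a$, the $\xi_n$ are independent and centered, and $\sum_n\mathbb E\xi_n^2=\varsigma^2$. Also $|\xi_n|\le\eta/t\le C\varsigma$, because $t^2\Omega\ge cNt^{1+\alpha}\ge c$. For $j\le4$,
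$$\mathbb E\ell^j=1+\sum_n\big(\mathbb E(1+\xi_n)^j-1\big)+O(\varsigma^4).$$
Hence $\mathbb E(\ell-1)^4=\sum_n\mathbb E\xi_n^4+O(\varsigma^4)\le C\varsigma^4$. Since $\mathbb E(\ell-1)^2\ge\varsigma^2$, Hölder's inequality gives $\mathbb E|\ell-1|\ge c\varsigma$. ∎

**Lemma 4.** *Let $\pi$ be the Dirichlet density on $\mathcal H=\{y:\mathbf 1^\top y=1\}$. Let $\omega(\delta)$ equal $\delta^\alpha$, $\delta^2\log(1/\delta)$ or $\delta^2$, for $\alpha<2$, $\alpha=2$ or $\alpha>2$ respectively. For small $\delta$, there is a density $\tilde\pi$ on $\mathcal H$ such that*
$$\mathbb E\log\pi(X)-\mathbb E\log\tilde\pi(A_1r)\le C\omega(\delta)$$
*whenever $\|r\|=\mathbf 1^\top r=1$ and $\|r-e_f\|\le\delta$ for some $f$.*

*Proof.* Put $x_-=\max(-x,0)$ and
$$\phi(x)=\tfrac{\alpha-1}2\log(x^2+\delta^2)-(x_-/\delta)^2,\qquad\tilde\pi(y)=Z^{-1}e^{\sum_i\phi(y_i)}.$$
Let $Z_0$ be the normalizing constant of $\pi$. Write $A_1r=X+\Xi$, with $X=A_1e_f$. The quantity to bound is
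$$\log(Z/Z_0)+\sum_i\mathbb E[(\alpha-1)\log X_i-\phi(X_i)]+\sum_i\mathbb E[\phi(X_i)-\phi(X_i+\Xi_i)].$$

*First term.* Where some $y_i<-1$, we have $\sum_i(y_i)_-^2\ge c(1+\|y\|^2)$. This region contributes $O(\delta^2)$ to $Z$. Elsewhere, all coordinates lie in $[-1,I]$. Split this remaining region according to the largest coordinate, and parametrize by the others.

The largest coordinate is at least $1/I$. Its factor is therefore bounded, and is within $O(\delta^2)$ of its Dirichlet counterpart. For each other factor,
$$\int_{-1}^I\big|e^{\phi(x)}-x^{\alpha-1}1_{x>0}\big|\,dx\le C\delta^\alpha+C\delta^2\int_\delta^Ix^{\alpha-3}dx\le C\omega(\delta).$$
Replacing the factors one at a time gives $Z\le Z_0+C\omega(\delta)$.

*Second term.* It is at most $C\,\mathbb E\log(1+\delta^2/X_1^2)\le C\omega(\delta)$, by direct integration.

*Third term.* For $x\ge0$ and all $d$,
$$|\phi(x+d)-\phi(x)-\phi'(x)d|\le C\frac{d^2}{x^2+\delta^2}\Big(1+\frac{d^2}{\delta^2}\Big).\tag{12}$$
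For the logarithm, use Taylor's theorem when $d^2\le(x^2+\delta^2)/4$, and its Lipschitz constant $C/\delta$ otherwise. The quadratic part contributes only if $|d|\ge x$, and then at most $d^2/\delta^2$, which also obeys (12).

Now $\Xi=(A_1-\mu\mathbf 1\mathbf 1^\top)(r-e_f)$. Since $r$ is a unit vector, $1-r_f=\|r-e_f\|^2/2\le\delta^2$. Conditionally on $X$, the variable $\Xi_i$ therefore has mean $O(\delta^2)$, second moment $O(\delta^2)$ and fourth moment $O(\delta^4)$. Also $|\phi'(x)|\le C/(x^2+\delta^2)$ on $[0,1]$. By (12), the third term is at most $C\,\mathbb E[\delta^2/(X_1^2+\delta^2)]\le C\omega(\delta)$. ∎

**Lemma 5.** *Under Assumption 1, consider (6) with pilot $A\tilde w$, where $\mathbf 1^\top\tilde w=1$. Put $x_n=A_n(i,:)^\top$ and $\chi(x)=\beta(x-\mathbb EX_i)-(x+h)^{-1}$. Suppose that, for all unit vectors $u\perp\mathbf 1$,*
$$\Big|\sum_n\chi(x_n(f))\langle x_n,u\rangle\Big|+\Big|\beta\sum_n\langle x_n,\tilde w-e_f\rangle\langle x_n,u\rangle\Big|\le g_0,\qquad\sum_n\frac{\langle x_n,u\rangle^2}{(x_n(f)+h)^2}\ge4\kappa.$$
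*Suppose also that $r:=2g_0/\kappa+\sqrt{2/\kappa}<h/(2\sqrt F)$. Then every $w$ with $\mathbf 1^\top w=1$ and $\Phi(Aw)\le\Phi(Ae_f)+1$ satisfies $\|w-e_f\|\le r$. Moreover, the terms of the first sum are i.i.d. and centered.*

*Proof.* The number $g_0$ bounds the directional derivatives of $w\mapsto\Phi(Aw)$ at $e_f$. Within distance $r$ of $e_f$ we have $|\langle x_n,w-e_f\rangle|\le h/2$, so the second directional derivatives are at least $\kappa$. At distance $r$, the function has increased by at least $\kappa r^2/2-g_0r\ge1$. By convexity, the increase exceeds one farther out.

For centering, write $\langle x_n,u\rangle=\langle x_n-(\mathbb EX_i)\mathbf 1,u\rangle$. The coordinates other than $f$ contribute zero by independence. Coordinate $f$ contributes zero by the choice of $\beta$. ∎

The last lemma adapts the Gaussian rounding with a spectral constraint from [21].

**Lemma 6.** *There is a constant $\epsilon_0>0$ with the following property. Let $o_1,\dots,o_F\in\mathbb R^F$ be orthonormal, and let $T=\sum_f(o_f\otimes o_f)(o_f\otimes o_f)^\top$. Given a symmetric $\hat T$ with $\|\hat T-T\|\le\epsilon_0$, a polynomial-time algorithm finds every $o_f$, up to sign, within distance $0.05$, with probability $1-N^{-2}$.*

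*Proof.* By semidefinite programming, find $T'\succeq0$ with $\|T'-\hat T\|\le2\epsilon_0$ and both partial traces at most $2\,\mathrm{Id}$. The matrix $T$ is feasible. Draw a centered Gaussian $F\times F$ matrix $\Gamma$ with covariance $T'$, and take its top left singular vector as a candidate.

Fix $f$ and put $\xi=o_f^\top\Gamma o_f$, whose variance is within $3\epsilon_0$ of one. Gaussian regression gives $\Gamma=\xi Q+\Gamma'$, where $\|Q-o_fo_f^\top\|\le C\epsilon_0$. The remainder $\Gamma'$ is independent of $\xi$ and has covariance at most $T'$. By (S3), $\|\Gamma'\|\le C\sqrt{\log F}$ with probability at least $1/2$. Independently, $\xi\ge\sqrt{\log F}/\epsilon_0$ with probability at least $F^{-C/\epsilon_0^2}$. When both events occur, the candidate is within $C\epsilon_0$ of $\pm o_f$.

Polynomially many repetitions produce such a candidate for every $f$. Keep the candidates $u$ with $(u\otimes u)^\top\hat T(u\otimes u)\ge1-\sqrt{\epsilon_0}$. For small $\epsilon_0$, all the good candidates are kept. Every kept candidate has $\sum_f\langle u,o_f\rangle^4\ge1-2\sqrt{\epsilon_0}$, and so lies within $0.05$ of some $\pm o_f$. Output one from each cluster, identifying opposite vectors. ∎
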